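# Team Inference of Automatic Families of Languages from Positive Data

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine how many inductive inference machines (abbr. IIMs) are needed to learn a family of languages from positive data when the family is given by a finite automaton with $n$ states. There are four results.

First, we prove a dichotomy. Either a team of $2^{2^{O(n\log n)}}$ IIMs learns the family, or the automaton contains a pattern of four words which defeats every team, even a non-effective one whose size may depend on the text. Second, deciding between the two cases is PSPACE-complete, and teams of size $2^{2^{\Omega(n)}}$ can be necessary. Third, these statements hold for every number of anomalies, and the entire trade-off between anomalies and team size can be computed from the automaton.

Fourth, for arbitrary indexed families, absolute learning with a bounded number of anomalies coincides with exact learning. This settles two problems of Tabe and Zeugmann.

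## 1 Introduction

In Gold's [7] model of language learning, a machine reads a growing list of the strings of an unknown language, and its guesses must stabilize on a correct description. Angluin [1] showed that an indexed family is learnable in this way iff one can enumerate a *tell-tale* for each member, i.e., a finite subset that no smaller member contains. Many simple families fail this test.

Tabe and Zeugmann [16] compared two ways of relaxing the model. The final hypothesis may contain *anomalies* (cf. Case and Lynes [5]), or the task may be given to a *team*, of which only one member has to succeed (cf. Smith [15]). Each relaxation yields an infinite hierarchy. Tabe and Zeugmann introduced tell-tales of depth $k$ and proved them necessary for teams of size $k+1$. Recently, Charikar, Pabbaraju and Tewari [6] studied this condition for learners that output lists. They proved it necessary and sufficient when computability is not required.

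These results concern a team of a given size. For a concrete family one would rather ask whether *any* team can learn it, how large the team must be, and how many members are saved by tolerating anomalies. Trying one size after another does not settle this, since a negative answer is never reached.

The established setting for such decision problems is that of *automatic families*, introduced into learning theory by Jain, Luo and Stephan [10]. Here a finite automaton reads an index and a string synchronously and decides membership. Examples are the finite and the cofinite unary languages, and all families definable with parameters in Presburger arithmetic. For a single IIM, learnability of an automatic family is equivalent to the mere existence of tell-tales [10]. This is a first-order condition, and hence decidable. The existence of a finite team involves an unbounded iteration of the condition, to which that argument does not apply.

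Our main result says that the iteration nevertheless ends after a number of steps bounded in terms of the automaton. Moreover, there is only one obstacle to team learning. It consists of four words $u,v,w,z$ such that, for every $y\in u\{v,w\}^*$, the languages with indices $ywv^mz$ are proper subsets of the language with index $yz$ and converge to it as $m$ grows. If this pattern is absent, a team of doubly exponential size succeeds. We show that such a size can be necessary, that the pattern can be detected in polynomial space, and that the optimal team sizes for all numbers of anomalies can be computed at once.

We also solve the two problems on *absolute* learning posed in [16]. An absolute learner has to cope with every hypothesis space that contains sufficiently good approximations. The problems ask for a characterization, and whether each additional anomaly increases the learning power. It turns out that this hierarchy collapses completely.

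Our methods have several predecessors. Khoussainov, Rubin and Stephan [13] proved that automatic linear orders and automatic trees with the ancestor relation have finite rank. This is not a general feature of automatic structures, since automatic successor trees attain arbitrarily large computable ranks (cf. Khoussainov and Minnes [11]). Ramsey arguments that extract pumpable patterns from automatic relations occur, e.g., in Bergsträßer et al. [2]. The new difficulty here is that languages can be close to each other although their indices have no common prefix. Our lower bound is modelled on the exponentially high prefix towers of Holub, Masopust and Thomazo [9].

Section 2 fixes the notation. Section 3 proves the dichotomy, and Section 4 deals with computing the team size. Absolute learning is treated in Section 5. Open problems and references follow in Sections 6 and 7.

## 2 Preliminaries

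Let $\mathbb N=\{0,1,2,\dots\}$, let $\Sigma$ be a finite alphabet, and let $\varepsilon$ be the empty string. For languages $X,Y\subseteq\Sigma^*$ and $a\in\mathbb N$ we write $X=_aY$ if $|X\triangle Y|\le a$, and $X=_*Y$ if $X\triangle Y$ is finite. For $a\in\mathbb N\cup\{*\}$ we write $X\subset_aY$ if $X\subseteq Y$ and $X\ne_aY$. Thus $\subset_0$ is proper inclusion. Furthermore, $X\equiv_\ell Y$ means that $X$ and $Y$ contain the same strings of length at most $\ell$.

An ***indexed family*** is a sequence $\mathcal L$ of non-empty languages with uniformly decidable membership. We also write $\mathcal L$ for the set of its members. A ***text*** for $L$ is an infinite sequence $t$ with range $L$, and $t[m]$ denotes its first $m$ terms. For a finite sequence $\sigma$, let $\sigma^+$ be its range. We call $\sigma$ a sequence *over* $L$ if $\sigma^+\subseteq L$.

An ***IIM*** is an algorithm mapping finite sequences to numbers. As usual, it may be assumed total. Its outputs are interpreted in a ***hypothesis space***, i.e., an indexed family $\mathcal H=(H_j)_{j\in\mathbb N}$. The space is *$a$-admissible* for $\mathcal L$ if every $L\in\mathcal L$ satisfies $L=_aH_j$ for some $j$.

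**Definition 1. (cf. [5, 7, 15, 16])** *Let $a\in\mathbb N\cup\{*\}$ and $k\ge1$. A team $(M_1,\dots,M_k)$ **infers $\mathcal L$ with $a$ anomalies** with respect to $\mathcal H$ if, on every text for every $L\in\mathcal L$, some member converges to a number $j$ with $H_j=_aL$.*

*We write $\mathcal L\in(1,k)CLIM^a$-$TXT$ if such a team exists for some $\mathcal H$. The prefix $C$ is replaced by $P$ if a team exists for $\mathcal H=\mathcal L$, and by $A$ if a team exists for every $a$-admissible $\mathcal H$.*

*The **team number** $\tau_a(\mathcal L)$ is the least $k$ with $\mathcal L\in(1,k)CLIM^a$-$TXT$. It is $\infty$ if there is no such $k$.*

Our negative results hold for a more liberal kind of learner.

**Definition 2.** *A **list learner** is an arbitrary function $M$ from finite sequences to finite subsets of $\mathbb N$. It infers $\mathcal L$ with $a$ anomalies with respect to $\mathcal H$ if the following holds for every text $t$ for every $L\in\mathcal L$. The sizes $|M(t[m])|$ are bounded, and some $j$ with $H_j=_aL$ belongs to $M(t[m])$ for almost all $m$.*

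The bound may depend on the text. A team of size $k$ yields a list learner whose lists have at most $k$ entries.

**Definition 3. (cf. [1, 16])** *An **$a$-tell-tale** for $L$ with respect to a class $\mathcal K$ is a finite set $T\subseteq L$ such that no $X\in\mathcal K$ satisfies $T\subseteq X\subset_aL$. A non-empty class $\mathcal K$ is **$a$-perfect** if none of its members has an $a$-tell-tale with respect to $\mathcal K$.*

*Set $\mathcal L_a^{(0)}=\mathcal L$. Let $\mathcal L_a^{(k+1)}$ consist of those $L\in\mathcal L$ that have no $a$-tell-tale with respect to $\mathcal L_a^{(k)}$.*

By induction, the classes $\mathcal L_a^{(k)}$ decrease with $k$ and with $a$, and they contain every $a$-perfect subclass of $\mathcal L$. A language has a $k$-depth tell-tale in the sense of [16] iff it lies outside $\mathcal L_0^{(k+1)}$.

**Proposition 1. (Angluin [1], Tabe and Zeugmann [16, Theorem 1])** *If $a$-tell-tales with respect to an indexed family $\mathcal L$ can be enumerated uniformly for all its members, then $\mathcal L\in(1,1)PLIM^a$-$TXT$.*

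The *convolution* $e\otimes x$ of two strings is obtained by padding the shorter one with a new symbol $\#$ and writing them on two tracks. A relation on strings is *automatic* if the convolutions of its tuples form a regular language.

**Definition 4. (cf. [10])** *A **presentation** is a complete deterministic finite automaton $\mathcal A$ over $(\Gamma\cup\{\#\})\times(\Sigma\cup\{\#\})$ which accepts only convolutions and all of whose states are reachable. For $e\in\Gamma^*$ let*
$$L_e=\{x\in\Sigma^*\mid\mathcal A\text{ accepts }e\otimes x\},$$
*and let $I=\{e\mid L_e\ne\emptyset\}$. Assuming $I\neq\emptyset$, we call $\mathcal L=(L_e)_{e\in I}$ the **automatic family** presented by $\mathcal A$.*

Enumerating $I$ turns $\mathcal L$ into an indexed family. Throughout, $Q$ is the state set of $\mathcal A$, $q_0$ is its initial state, and $n=|Q|$.

**Proposition 2. (Khoussainov and Nerode [12], Blumensath and Grädel [4])** *A relation defined from automatic relations by a first-order formula, possibly using the quantifier "there are infinitely many", is automatic. An automaton for it can be computed.*

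## 3 Inferability of Automatic Families by Teams from Text

We begin with teams of fixed size. The first lemma adapts Lemma 11 of [16] to anomalies and lists. It rests on the locking sequences of Blum and Blum [3].

**Lemma 1.** *Let a list learner $M$ infer an indexed family $\mathcal L$ with $a$ anomalies.*

(1) *If all lists of $M$ have at most $k$ entries, then $\mathcal L_a^{(k)}=\emptyset$.*

(2) *$\mathcal L$ has no $a$-perfect subclass.*

*Proof.* We first lock one hypothesis.

*Claim.* Let $\sigma$ be a sequence over $L\in\mathcal L$. There are an extension $\sigma'$ of $\sigma$ over $L$ and numbers $j,b$ such that $H_j=_aL$ and every extension $\rho$ of $\sigma'$ over $L$ satisfies $j\in M(\rho)$ and $|M(\rho)|\le b$.

The infinite sequences over $L$ that extend $\sigma$ form a complete metric space, and the texts for $L$ are comeager in it. The texts are covered by the countably many closed sets
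$$\{t\mid j\in M(t[m])\text{ and }|M(t[m])|\le b\text{ for all }m\ge m_0\},\qquad H_j=_aL .$$
By Baire's theorem one of these sets has non-empty interior. This proves the claim.

Now let $X_0\in\mathcal L_a^{(k)}$, and let $\sigma$ be a sequence over $X_0$. We show that some extension of $\sigma$ over $X_0$ receives a list with more than $k$ entries.

Apply the claim to $X_0$ and $\sigma$, obtaining $\sigma_0$ and $j_0$. Suppose that $X_i\in\mathcal L_a^{(k-i)}$, $\sigma_i$ and $j_i$ are defined, where $i<k$. Choose $X_{i+1}\in\mathcal L_a^{(k-i-1)}$ with
$$\sigma_i^+\cup(X_i\setminus H_{j_i})\subseteq X_{i+1}\subset_aX_i .$$
This is possible because the set on the left is finite. Apply the claim to $X_{i+1}$ and $\sigma_i$, obtaining $\sigma_{i+1}$ and $j_{i+1}$.

For $l>i$ we have $X_i\setminus X_{i+1}\subseteq H_{j_i}\setminus X_l$. Hence $H_{j_i}\ne_aX_l$, and so $j_i\ne j_l$. All of $j_0,\dots,j_k$ belong to $M(\sigma_k)$, as required. This yields (1).

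For (2), suppose that $X_0$ lies in an $a$-perfect subclass. The claim gives a sequence $\sigma$ beyond which all lists over $X_0$ have at most $b$ entries. Since $X_0\in\mathcal L_a^{(b)}$, this contradicts what we have just shown. □

For automatic families the converse of (1) holds effectively. The proof combines the stratification of [6] with the definability argument of [10].

**Theorem 2.** *Let $\mathcal L$ be automatic, $a\in\mathbb N\cup\{*\}$ and $k\ge1$. Then*
$$\tau_a(\mathcal L)\le k\iff\mathcal L_a^{(k)}=\emptyset\iff\mathcal L\in(1,k)PLIM^a\text{-}TXT,$$
*and these conditions are decidable from $\mathcal A$, $a$ and $k$.*

*Proof.* Let $I_j=\{e\in I\mid L_e\in\mathcal L_a^{(j)}\}$. An index $e\in I$ belongs to $I_{j+1}$ iff
$$\forall\ell\ \exists e'\in I_j\ [\,L_{e'}\subset_aL_e\text{ and }L_{e'}\equiv_\ell L_e\,].$$
Write $\ell$ in unary. By Proposition 2, every $I_j$ is effectively regular. Hence emptiness of $I_k$ is decidable.

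By Lemma 1, it remains to construct a team when $I_k=\emptyset$. For $e\in I_j\setminus I_{j+1}$, let $\ell(e)$ be the least $\ell$ for which no such $e'$ exists. The function $\ell(\cdot)$ has an automatic graph, and is therefore computable. The strings of $L_e$ of length at most $\ell(e)$ form an $a$-tell-tale with respect to the stratum $(L_e)_{e\in I_j\setminus I_{j+1}}$. There are at most $k$ non-empty strata, and Proposition 1 supplies one IIM for each. □

To treat all team sizes at once, we need to cut languages at a given position. Put $\Sigma_\#=\Sigma\cup\{\#\}$, and identify a string $x$ with the infinite word $x\#\#\cdots$. For $p\in\Sigma_\#^*$, let $p^{-1}X$ be the left quotient of $X$ under this identification. In particular, $\#^{-1}X=X\cap\{\varepsilon\}$. For every $P$, a language $X$ is the disjoint union of the sets $p\cdot(p^{-1}X)$ with $p\in\Sigma_\#^P$.

Let $L_e^q$ be the set of all $x$ such that $\mathcal A$ accepts $e\otimes x$ from state $q$. For $y\in\Gamma^*$ and $p\in\Sigma_\#^{|y|}$, let $q\cdot(y,p)$ be the state reached from $q$ on reading $y$ and $p$ in parallel. Since $q$ is reachable and only convolutions are accepted,
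$$p^{-1}L_{ye}^q=L_e^{\,q\cdot(y,p)}.\tag{1}$$
For $R\subseteq Q$ put $R\cdot y=\{q\cdot(y,p)\mid q\in R,\ p\in\Sigma_\#^{|y|}\}$.

The *tail languages* are the members of
$$\mathcal T=\{L_\varepsilon^q\mid q\in Q\}\cup\{\emptyset,\{\varepsilon\}\}.$$
This set is closed under quotients and has at most $n+2$ elements. By (1), $p^{-1}L_e\in\mathcal T$ whenever $|p|\ge|e|$. Fix $d$ such that any two distinct tail languages differ on a string of length at most $d$.

**Lemma 3.** *Let $p,p'\in\Sigma_\#^P$ and $N\ge\max\{P,|e|,|e'|\}$. If $p^{-1}L_e\equiv_{N+d-P}p'^{-1}L_{e'}$, then $p^{-1}L_e=p'^{-1}L_{e'}$.*

*Proof.* For every $r\in\Sigma_\#^{N-P}$, the quotients $(pr)^{-1}L_e$ and $(p'r)^{-1}L_{e'}$ are tail languages that agree up to length $d$. Hence they are equal. □

We can now define the forbidden pattern.

**Definition 5.** *Let $a\in\{0,*\}$. An **$a$-cascade** of $\mathcal A$ consists of a set $R\subseteq Q$, a map $\lambda:R\to\mathcal T$, and words $u,v,w,z\in\Gamma^*$ with $v\ne\varepsilon$ and $|z|\le|w|$, such that:*

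(C1) *$\{q_0\}\cdot u=R\cdot v=R\cdot w=R$;*

(C2) *$r^{-1}\lambda(q)=\lambda(q\cdot(v,r))$ for all $q\in R$ and $r\in\Sigma_\#^{|v|}$;*

(C3) *$r^{-1}L_z^q=\lambda(q\cdot(w,r))$ for all $q\in R$ and $r\in\Sigma_\#^{|w|}$;*

(C4) *$L_z^q\subseteq\lambda(q)$ and $\varepsilon\notin\lambda(q)\setminus L_z^q$ for all $q\in R$, and $L_z^q\subset_a\lambda(q)$ for some $q\in R$.*

Informally, ending an index with $z$ has the same effect as continuing it with $wvvv\cdots$ forever. Interrupting that continuation by another $z$ removes strings, after which the process can start again.

**Lemma 4.** *If $\mathcal A$ has an $a$-cascade, then $\mathcal K=\{L_{yz}\mid y\in u\{v,w\}^*\}$ is an $a$-perfect subclass of $\mathcal L$.*

*Proof.* Let $y\in u\{v,w\}^*$ and $y'=ywv^m$. Consider $p\in\Sigma_\#^{|y'|}$ and $q=q_0\cdot(y',p)$. By (C1), $q$ ranges over exactly $R$ as $p$ varies.

Apply (1) to the first $|y|$ symbols of $p$, then (C3), and then (C2) $m$ times. This gives $p^{-1}L_{yz}=\lambda(q)$. On the other hand, $p^{-1}L_{y'z}=L_z^q$ by (1). Therefore (C4) implies
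$$L_{y'z}\subset_aL_{yz}\qquad\text{and}\qquad L_{y'z}\equiv_{|y'|}L_{yz}.$$
In particular, $L_{yz}$ is non-empty and belongs to $\mathcal L$. Since $|y'|$ grows with $m$, it has no $a$-tell-tale with respect to $\mathcal K$. □

The next theorem is the main step. Put
$$c=(n+3)^n(2n)^{2n},\qquad B(n)=3\cdot c!=2^{2^{O(n\log n)}}.$$
We use the classical fact that every coloring of the edges of a complete graph on $3\cdot c!$ vertices with $c$ colors has a monochromatic triangle (cf. [8]).

Call $e_0,\dots,e_k\in I$ an *$(a,m)$-chain* if, for all $i<k$,
$$L_{e_{i+1}}\subset_aL_{e_i}\qquad\text{and}\qquad L_{e_{i+1}}\equiv_{|e_i|+m}L_{e_i}.$$
If $\mathcal L_a^{(k)}\ne\emptyset$, then Definition 3 provides such a chain for every $m$.

**Theorem 5.** *Let $a\in\{0,*\}$. If $\mathcal L_a^{(B(n))}\ne\emptyset$, then $\mathcal A$ has an $a$-cascade.*

*Proof.* Let $k=B(n)$ and $W=(n+3)^{nk}$. Take an $(a,W+d)$-chain $e_0,\dots,e_k$, and write $X_i=L_{e_i}$.

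If $|e_{i+1}|\le|e_i|+W$, then Lemma 3 with $P=0$ would give $X_{i+1}=X_i$. Consequently, for all $i<j$,
$$|e_j|>|e_i|+W,\qquad X_j\subset_aX_i,\qquad X_j\equiv_{|e_i|+W+d}X_i.\tag{2}$$
Let $e[P,P')$ denote the factor of $e$ at positions $P,\dots,P'-1$. For $|p|\le|e_j|$ put
$$s_j(p)=q_0\cdot(e_j[0,|p|),p).$$
By (1), among the words $p$ of a fixed length, the state $s_j(p)$ determines $p^{-1}X_j$. It also determines the quotients of earlier languages.

*Claim 1.* Let $i<j$ and $|p|=|p'|\le|e_i|+W$. If $s_j(p)=s_j(p')$, then $p^{-1}X_i=p'^{-1}X_i$.

Indeed, $p^{-1}X_j=p'^{-1}X_j$. By (2), the quotients $p^{-1}X_i$ and $p'^{-1}X_i$ agree up to length $|e_i|+W+d-|p|$. Lemma 3 with $N=|e_i|+W$ proves the claim.

For $i<j$ and $|e_i|\le P\le|e_i|+W$, we may therefore define a partial map $\lambda_{ij}^P$ from $Q$ to $\mathcal T$ by
$$\lambda_{ij}^P(s_j(p))=p^{-1}X_i\qquad(p\in\Sigma_\#^P).\tag{3}$$
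Its domain is $\{q_0\}\cdot e_j[0,P)$.

Fix $i<k$. There are $W+1$ positions $P$, and at most $W$ possible tuples $(\lambda_{ij}^P)_{j>i}$. Choose positions $P_i<P_i'$ that give the same tuple, and denote its entries by $\lambda_{ij}$. By (2),
$$|e_i|\le P_i<P_i'<|e_{i+1}|.$$

We use the last index $e_k$ as a common reference for all the others. For $i<j<k$, let $G_{ij}$ be the bipartite graph on a left and a right copy of $Q$ with the edges
$$(s_j(p),s_k(p)),\qquad p\in\Sigma_\#^{P_i}.$$
Color the pair $i<j$ by the map $\lambda_{ij}$ together with the partition of the $2n$ vertices into the connected components of $G_{ij}$. At most $c$ colors occur. Hence there is a monochromatic triangle $i<j<l$ in $\{0,\dots,k-1\}$.

Let $\lambda=\lambda_{ij}=\lambda_{il}=\lambda_{jl}$, let $R$ be its domain, and set
$$u=e_l[0,P_i),\qquad w=e_l[P_i,P_j),\qquad v=e_l[P_j,P_j'),\qquad z=e_j[P_i,|e_j|).$$
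Then $v\ne\varepsilon$ and $|z|\le|w|$. The word $z$ comes from a different index than $u,v,w$. The next claim shows that it may nevertheless be attached to $u$.

*Claim 2.* $L_z^{s_l(p)}=p^{-1}X_j$ for every $p\in\Sigma_\#^{P_i}$.

Label the edge of $G_{ij}$ arising from $p$ by $p^{-1}X_j$. By (1), an edge with left end $q$ has label $L_z^q$. By Claim 1, applied to $j<k$, edges with the same right end also have equal labels. Thus the label is constant on each component, and every left vertex $q$ in a component with an edge has $L_z^q$ equal to that label.

The left vertex $s_l(p)$ is adjacent to the right vertex $s_k(p)$ in $G_{il}$. Since $G_{il}$ and $G_{ij}$ have the same components, these two vertices lie in one component of $G_{ij}$. That component contains the edge arising from $p$. The claim follows.

It remains to check the four conditions.

(C1) The domains of $\lambda_{il}^{P_i}$, $\lambda_{jl}^{P_j}$ and $\lambda_{jl}^{P_j'}$ are $\{q_0\}\cdot u$, $\{q_0\}\cdot uw$ and $\{q_0\}\cdot uwv$. All three equal $R$.

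(C2) Write $q=s_l(p)$ with $|p|=P_j$. Using (3) for the pair $j<l$ at $P_j$ and at $P_j'$, we get
$$r^{-1}\lambda(q)=(pr)^{-1}X_j=\lambda(s_l(pr))=\lambda(q\cdot(v,r)).$$

(C3) Write $q=s_l(p)$ with $|p|=P_i$. By Claim 2 and (3) for the pair $j<l$ at $P_j$,
$$r^{-1}L_z^q=(pr)^{-1}X_j=\lambda(s_l(pr))=\lambda(q\cdot(w,r)).$$

(C4) The states in $R$ are exactly the states $q=s_j(p)$ with $|p|=P_i$. For them, $L_z^q=p^{-1}X_j$ and $\lambda(q)=p^{-1}X_i$. By (2), the first set is contained in the second, and they agree on $\varepsilon$. Finally, $X_i\setminus X_j$ is non-empty if $a=0$ and infinite if $a=*$. The same then holds for one of its finitely many quotients by words of length $P_i$. □

We arrive at the dichotomy.

**Theorem 6.** *Let $\mathcal L$ be presented by an automaton $\mathcal A$ with $n$ states, and let $a\in\mathbb N\cup\{*\}$. Put $a'=0$ if $a\in\mathbb N$, and $a'=*$ otherwise. The following are equivalent.*

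(i) *$\mathcal L\in(1,B(n))PLIM^a$-$TXT$.*

(ii) *Some finite team infers $\mathcal L$ with $a$ anomalies.*

(iii) *Some list learner infers $\mathcal L$ with $a$ anomalies.*

(iv) *Every non-empty subclass of $\mathcal L$ has a member with an $a$-tell-tale with respect to that subclass.*

(v) *$\mathcal A$ has no $a'$-cascade.*

*Proof.* The implications (i) → (ii) → (iii) are immediate, and (iii) → (iv) is Lemma 1.

Suppose (v) fails. Lemma 4 gives an $a'$-perfect subclass. A $0$-perfect class is $a$-perfect for every $a\in\mathbb N$, since we can pass to a proper subset $a+1$ times while keeping a given finite set. Hence (iv) fails.

If (v) holds, then $\mathcal L_a^{(B(n))}\subseteq\mathcal L_{a'}^{(B(n))}=\emptyset$ by Theorem 5. Theorem 2 yields (i). □

It is not enough for the individual languages to be regular. Consider the languages $\{0^k1^j\mid j\ge1,\ j\notin F\}$ with $k\in\mathbb N$ and $|F|\le k$. For $a=0$ this indexed family satisfies (iv). No finite team learns it exactly, because the member with parameters $k$ and $F=\emptyset$ lies in $\mathcal L_0^{(k)}$.

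## 4 Computing the Team Size

Both of our lower bounds use a device that makes unwanted indices harmless. For finite $V\subseteq\mathbb N$, put
$$K_V=\{0^m1^j\mid m\notin V,\ j\ge1\}.$$
For every $a\in\mathbb N\cup\{*\}$, we have $K_{V'}\subset_aK_V$ iff $V'\supsetneq V$.

Declare some letters of $\Gamma$ *marked*. Let $V(e)$ be the set of positions of marked letters in $e$, counted from $0$. Let $\Omega$ be an alphabet disjoint from $\{0,1\}$, and let $\mathcal B$ be a deterministic automaton over $\Gamma\times\Omega$ that rejects the empty word. A string $y\in\Omega^{|e|}$ *refutes* $e$ if $\mathcal B$ accepts $e\otimes y$. An index is *sound* if no string refutes it.

**Lemma 7.** *The languages*
$$L_e=K_{V(e)}\cup\{y\mid y\text{ refutes }e\}$$
*form an automatic family $\mathcal L$, presented with only a constant number of states more than $\mathcal B$ has. If $\mathcal S=\{K_{V(e)}\mid e\text{ is sound}\}$, then $\mathcal L_a^{(k)}=\mathcal S_a^{(k)}$ for all $a$ and all $k\ge1$.*

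*Proof.* The first symbol of a string tells which part of $L_e$ to test. Membership in $K_{V(e)}$ needs a constant number of states.

If $y$ refutes $e$, then only indices of length $|e|$ describe languages containing $y$. There are finitely many of them. Thus $L_e$ has a $0$-tell-tale and lies outside $\mathcal L_a^{(1)}$. If $e$ is sound, every member of $\mathcal L$ contained in $L_e$ belongs to $\mathcal S$. The assertion follows by induction on $k$. □

**Theorem 8.** *For each $a\in\mathbb N\cup\{*\}$, deciding from a presentation whether $\tau_a(\mathcal L)<\infty$ is PSPACE-complete. It is PSPACE-hard even to distinguish $\tau_a(\mathcal L)=1$ from $\tau_a(\mathcal L)=\infty$.*

*Proof.* By Theorem 6 and Savitch's theorem, it suffices for the upper bound to detect an $a'$-cascade nondeterministically in polynomial space. Quotients, inclusions and finiteness of differences of tail languages are computable in polynomial time. Guess $R$ and $\lambda$. Then guess the words letter by letter, as follows. Primes denote the prefixes guessed so far, $q$ ranges over $R$, and $p$ ranges over all words of the current length.

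For $u$, store $\{q_0\}\cdot u'$, and check at the end that it equals $R$.

For $v$, store the set of all pairs $(q\cdot(v',p),\,p^{-1}\lambda(q))$. At the end, check that the first components form the set $R$ and that every pair $(s,X)$ satisfies $X=\lambda(s)$. This verifies $R\cdot v=R$ and (C2).

Guess $w$ and $z$ in parallel, storing all pairs $(q\cdot(w',p),\,q\cdot(z',p))$. When $z$ ends, replace each second component $s$ by $L_\varepsilon^s$, and continue as for $v$. The same final check verifies $R\cdot w=R$ and (C3).

While guessing $z$, also store all pairs $(q\cdot(z',p),\,p^{-1}\lambda(q))$, and note which of them arise from $p\in\#^*$. When $z$ ends, (C4) amounts to three tests: $L_\varepsilon^s\subseteq X$ for all pairs $(s,X)$, $L_\varepsilon^s\subset_{a'}X$ for some pair, and $\varepsilon\notin X\setminus L_\varepsilon^s$ for the noted pairs.

All stored sets have $O(n^2)$ elements and can be updated from the next letters alone. This proves the upper bound.

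For hardness we use Kozen's [14] theorem that it is PSPACE-complete to decide whether given deterministic automata $\mathcal D_1,\dots,\mathcal D_r$ accept a common word. Add new letters $\natural,b_0,b_1$ to their alphabet, and mark only $b_1$. Let $\Omega=\{\omega_1,\dots,\omega_r\}$. If $y$ begins with $\omega_i$, let $\mathcal B$ accept $e\otimes y$ iff $e\notin L(\mathcal D_i)\,\natural\,\{b_0,b_1\}^*$. Apply Lemma 7.

If there is no common word, only the empty index is sound, and $\tau_a(\mathcal L)=1$. If $x$ is a common word, $\mathcal S$ contains all $K_V$ with $V\subseteq\{|x|+1,|x|+2,\dots\}$ finite. These form an $a$-perfect class, and so $\tau_a(\mathcal L)=\infty$. □

Next we show that the bound $B(n)$ is optimal up to the factor $\log n$ in the upper exponent.

**Theorem 9.** *For every $r\ge1$ there is an automatic family $\mathcal L$, presented with $O(r)$ states over alphabets independent of $r$, such that*
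$$\tau_a(\mathcal L)=2^{2^r-1}\qquad\text{for all }a\in\mathbb N\cup\{*\}.$$

*Proof.* Call a word over $\{1,\dots,s\}$ *good* if the largest letter of each non-empty suffix occurs in that suffix only once. Equivalently, no letter equals the maximum of the letters after it. The empty word is good.

*Claim.* The longest chain of good words under the proper prefix order has $2^s$ members.

For the upper bound we use induction, the case $s=0$ being clear. A good word contains $s$ at most once. At most $2^{s-1}$ members of a chain avoid $s$. The others have the form $gsg'$ with $g$ fixed, where the words $g'$ form a chain of good words over $\{1,\dots,s-1\}$. So there are at most $2^{s-1}$ of them, too.

For the lower bound, let $Z_0=\varepsilon$ and $Z_s=Z_{s-1}\,s\,Z_{s-1}$. Every non-empty factor of $Z_s$ contains its maximum once. Hence all $2^s$ prefixes of $Z_s$ are good. This proves the claim.

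Let $s=2^r-1$ and $\Gamma=\{0,1\}^3$. A letter is marked if its first bit is $1$. A block of $r$ letters spells three numbers $(g,h,h')$ in binary. We want an index to be sound iff it is a sequence of blocks such that:

(a) each block satisfies $h=\max\{g,h'\}$, and also $g\ne h'$ unless $g=0$;

(b) the last block, if there is one, has $h'=0$;

(c) the number $h'$ of each block equals the number $h$ of the next block.

Take $\Omega=\{\circ,\bullet\}$. As long as $y$ shows only $\circ$, the automaton $\mathcal B$ checks the block structure, (a) and (b). It needs a counter modulo $r$ and a constant amount of further memory. If no $\bullet$ appears, it accepts iff one of these checks fails. At the first $\bullet$ it abandons the checks and remembers the current third bit. It then accepts iff there is a letter $r$ positions later whose second bit is different. Thus $\mathcal B$ has $O(r)$ states and defines the desired sound indices.

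Conditions (a) to (c) force $h'$ to be the maximum of the later numbers $g$, or $0$ if there are none. Hence $K_V\in\mathcal S$ iff the characteristic sequence of $V$, cut into $r$-bit numbers, gives a good word $g(V)$ when the zeros are deleted.

Suppose $g(V)$ is a proper prefix of a good word $g'$. We can append the missing letters after arbitrarily many zero blocks. So every finite subset of $K_V$ is contained in some $K_{V'}\subset_aK_V$ with $g(V')=g'$.

Conversely, let $N$ be a multiple of $r$ exceeding all elements of $V$. If $K_{V'}\subset_aK_V$ contains $\{0^m1\mid m<N,\ m\notin V\}$, then $g(V)$ is a proper prefix of $g(V')$.

By induction, $K_V\in\mathcal S_a^{(k)}$ iff $g(V)$ begins a chain of $k+1$ good words. The claim, Lemma 7 and Theorem 2 now give $\tau_a(\mathcal L)=2^s$. □

Theorems 2 and 6 allow us to compute each single value $\tau_a(\mathcal L)$. The sequence $\tau_0\ge\tau_1\ge\cdots$ is eventually constant, but its limit need not be $\tau_*$. For example, the family consisting of $0^*$ and all sets $0^*\setminus\{0^i,\dots,0^j\}$ has $\tau_*=1$, whereas $\tau_a=2$ for all $a\in\mathbb N$. Finding the limit therefore needs a further argument.

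**Theorem 10.** *From a presentation of $\mathcal L$ one can compute $\tau_*(\mathcal L)$, a number $a_0$, and the values $\tau_0(\mathcal L),\dots,\tau_{a_0}(\mathcal L)$, such that $\tau_a(\mathcal L)=\tau_{a_0}(\mathcal L)$ for all $a\in\mathbb N$ with $a\ge a_0$.*

*Proof.* If $\tau_0=\infty$, then $\tau_a=\infty$ for all $a\in\mathbb N$ by Theorem 6. Otherwise it suffices to decide, for given $k\ge1$, whether $\tau_a>k$ for all $a\in\mathbb N$. This determines the limit of the sequence, and we compute its terms until the limit is reached.

*Claim.* We have $\tau_a>k$ for all $a\in\mathbb N$ iff an $(m,m)$-chain $e_0,\dots,e_k$ exists for every $m$.

The forward direction follows from Theorem 2. Conversely, suppose $\tau_a\le k$, and consider the sets $I_j$ and the function $\ell(\cdot)$ from the proof of that theorem. Since the graph of $\ell(\cdot)$ is automatic, the pumping lemma gives a constant $W$ with $\ell(e)\le|e|+W$ for all $e\in I$.

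In an $(m,m)$-chain with $m\ge\max\{a,W\}$, the condition $e_i\in I_j\setminus I_{j+1}$ therefore implies $e_{i+1}\notin I_j$. The strata strictly decrease along the chain. As there are at most $k$ strata, the chain cannot have $k+1$ members. This proves the claim.

For a language $S$, let $\Lambda(S)$ be the set of positions at which two distinct padded strings of $S$ differ for the first time. A string of $S$ is determined by its symbols at these positions. Hence $S$ is finite iff $\Lambda(S)$ is, and for finite $S$,
$$|\Lambda(S)|\le|S|^2,\qquad|S|\le(|\Sigma|+1)^{|\Lambda(S)|}.$$

Consider all tuples consisting of $e_0,\dots,e_k\in I$ and finite sets $Y_i,Z_i\subseteq\mathbb N$, $i<k$, such that $L_{e_{i+1}}\subseteq L_{e_i}$ and
$$Y_i\subseteq\{\ell\ge|e_i|\ \mid\ L_{e_{i+1}}\equiv_\ell L_{e_i}\},\qquad Z_i\subseteq\Lambda(L_{e_i}\setminus L_{e_{i+1}}).$$
Code the finite sets by characteristic strings. By Proposition 2, the convolutions of these tuples form an effectively regular language. By the inequalities above, $(m,m)$-chains exist for all $m$ iff the $2k$ numbers $|Y_i|,|Z_i|$ can be made arbitrarily large simultaneously.

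These numbers count the ones on $2k$ tracks. By Parikh's theorem, their vectors form an effectively given finite union of linear sets. They are simultaneously unbounded iff, for one of these linear sets, the sum of the periods is positive in every coordinate. This is decidable. □

Figure 1 summarizes the last two sections.

| | No $a'$-cascade | An $a'$-cascade exists |
|---|---|---|
| Tell-tales | $\mathcal L_a^{(B(n))}=\emptyset$ | some subclass is $a$-perfect |
| Teams | $2^{2^{O(n\log n)}}$ IIMs suffice; $2^{2^{\Omega(n)}}$ may be needed | every finite team fails |
| List learners | one succeeds | all fail |

*Figure 1: The two kinds of automatic families*

## 5 Absolute Inferability with Anomalies from Text

So far we were free to choose the hypothesis space. We now ask what remains of the gain from anomalies when the space is prescribed. The answer holds for all indexed families and all team sizes.

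**Theorem 11.** *For all $k\ge1$ and $a\in\mathbb N$,*
$$(1,k)ALIM^a\text{-}TXT=(1,k)CLIM^0\text{-}TXT,\qquad(1,k)ALIM^*\text{-}TXT=(1,k)CLIM^*\text{-}TXT.$$

*Proof.* Suppose a team learns $\mathcal L$ exactly with respect to $\mathcal H$, and let $\mathcal G=(G_g)_{g\in\mathbb N}$ be $a$-admissible. At step $m$, replace a member's output $j$ by the least $g\le m$ such that $G_g$ and $H_j$ differ on at most $a$ of the first $m$ strings. Use $0$ if there is none. A member that identified $L$ now converges to the least $g$ with $G_g=_aL$. This proves one inclusion of the first equation.

For the second equation, search instead for the least code of a pair $(g,b)$ such that $G_g$ and $H_j$ differ on at most $b$ of the first $m$ strings, and output $g$. If $H_j=_*L$, this converges to an index of a finite variant of $L$. The reverse inclusion is trivial, as is the reverse inclusion of the first equation for $a=0$.

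It remains to treat $\mathcal L=(L_j)_{j\in\mathbb N}\in(1,k)ALIM^a$-$TXT$ with $a\ge1$. Fix a set $D$ of $a$ strings. For each $U\subseteq D$ define a hypothesis space $\mathcal G^U$, indexed by pairs of a number $j$ and a string $x$, by
$$G_{j,x}^U=\begin{cases}(L_j\setminus D)\cup U,&\text{if }x\in L_j\setminus D,\\ D,&\text{otherwise.}\end{cases}$$
Each $\mathcal G^U$ is $a$-admissible for $\mathcal L$. Let $(M_1^U,\dots,M_k^U)$ be a successful team for it. Our new hypothesis space consists of all non-empty finite languages and the $2^a$ spaces $\mathcal G^U$.

**IIM $M_i$:** "On non-empty input $\sigma$, output a fixed index for $\sigma^+$ if $|\sigma^+|\le2a$. Otherwise let $U=D\setminus\sigma^+$, compute $(j,x)=M_i^U(\sigma)$, and output the index of $G_{j,x}^{D\setminus U}$."

Languages with at most $2a$ strings are clearly identified. Let $L\in\mathcal L$ be larger. On a text for $L$, the set $U$ stabilizes to $D\setminus L$. For this $U$, some $M_i^U$ converges to a pair $(j,x)$ with $G_{j,x}^U=_aL$.

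This hypothesis is not $D$, because $|L\setminus D|>a$. Hence it equals $(L_j\setminus D)\cup U$, which disagrees with $L$ on all $a$ strings of $D$. It must therefore agree with $L$ everywhere else. Thus $G_{j,x}^{D\setminus U}=L$, and $M_i$ identifies $L$ exactly. □

For $k=1$, this solves both problems on absolute learning in [16]. For every $a\in\mathbb N$, absolute learnability with $a$ anomalies is characterized by Angluin's original tell-tale condition, and $ALIM^a$-$TXT=ALIM^{a+1}$-$TXT$.

## 6 Conclusion

For automatic families, the learning power of teams and anomalies can be determined completely from the presentation. A single pumping pattern accounts for every failure of team learning. In its absence, the family splits effectively into boundedly many learnable automatic families, and the least possible number of machines can be computed for all numbers of anomalies. For arbitrary indexed families, a bounded number of anomalies gives no advantage if the learner must succeed in every admissible hypothesis space.

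Three problems remain open. First, for fixed alphabets our bounds on the largest finite team number differ by a factor $\log n$ in the upper exponent. Second, the proof of Theorem 10 gives no good estimate of $a_0$, the point beyond which further anomalies save no machine. Third, Theorem 2 carries over to families presented by tree automata, whereas the proof of Theorem 5 uses the linear structure of indices. We do not know whether the existence of a finite team is decidable for such families.

## 7 References

[1] D. Angluin, Inductive inference of formal languages from positive data, *Information and Control* **45** (1980) 117–135.

[2] P. Bergsträßer, M. Ganardi, A. W. Lin and G. Zetzsche, Ramsey quantifiers over automatic structures: complexity and applications to verification, in: *Proc. of the 37th Symposium on Logic in Computer Science* (2022).

[3] L. Blum and M. Blum, Toward a mathematical theory of inductive inference, *Information and Control* **28** (1975) 125–155.

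[4] A. Blumensath and E. Grädel, Automatic structures, in: *Proc. of the 15th Symposium on Logic in Computer Science* (2000) 51–62.

[5] J. Case and C. Lynes, Machine inductive inference and language identification, Lecture Notes in Computer Science **140** (Springer, Berlin, 1982) 107–115.

[6] M. Charikar, C. Pabbaraju and A. Tewari, A characterization of list language identification in the limit, arXiv:2511.04103 (2025).

[7] E. M. Gold, Language identification in the limit, *Information and Control* **10** (1967) 447–474.

[8] R. E. Greenwood and A. M. Gleason, Combinatorial relations and chromatic graphs, *Canadian Journal of Mathematics* **7** (1955) 1–7.

[9] Š. Holub, T. Masopust and M. Thomazo, On the height of towers of subsequences and prefixes, *Information and Computation* **265** (2019) 77–93.

[10] S. Jain, Q. Luo and F. Stephan, Learnability of automatic classes, *Journal of Computer and System Sciences* **78** (2012) 1910–1927.

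[11] B. Khoussainov and M. Minnes, Model-theoretic complexity of automatic structures, *Annals of Pure and Applied Logic* **161** (2009) 416–426.

[12] B. Khoussainov and A. Nerode, Automatic presentations of structures, Lecture Notes in Computer Science **960** (Springer, Berlin, 1995) 367–392.

[13] B. Khoussainov, S. Rubin and F. Stephan, Automatic linear orders and trees, *ACM Transactions on Computational Logic* **6** (2005) 675–700.

[14] D. Kozen, Lower bounds for natural proof systems, in: *Proc. of the 18th Symposium on Foundations of Computer Science* (1977) 254–266.

[15] C. H. Smith, The power of pluralism for automatic program synthesis, *Journal of the ACM* **29** (1982) 1144–1165.

[16] T. Tabe and T. Zeugmann, Two variations of inductive inference of languages from positive data, Technical Report, Research Institute of Fundamental Information Science, Kyushu University.
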